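# Gauss–Seidel Proximity Algorithms: When Over-Relaxation Alone Accelerates

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed point algorithm of Micchelli, Shen and Xu computes the proximity operator of $\varphi\circ B$ from that of $\varphi$. For block separable $\varphi$ it has a Gauss–Seidel form, which is a nonsmooth version of successive over-relaxation. We determine when the relaxation parameter alone, without momentum, accelerates this algorithm. For blocks normalized to have orthonormal rows and swept in a fixed order, the answer depends on one number $\beta$, read off from the numerical range of the lower triangular half of $BB^t$.

If $\beta$ is finite, explicit parameters give dual error at most $6\beta R^2/K^2$ after $K\ge2$ sweeps, where $R$ bounds the distance of the iterates from a solution. Under quadratic growth with constant $\gamma$, a constant parameter halves the error every $\lceil4\sqrt{\beta/\gamma}\rceil$ sweeps. If $\beta$ is infinite, no parameters fixed in advance improve on the worst-case order $1/K$. Two-block problems and consistently ordered matrices have $\beta\le1$, so Young's square root speedup holds globally with arbitrary convex terms. For anisotropic total variation on a connected graph, swept edge by edge, $\beta$ is finite exactly when the order of the edges defines a planar embedding. For the anisotropic image model, a sweep over $2\times2$ squares has root mean square error $O(1/K)$, uniformly in the image and its size.

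## 1 Introduction

Many problems in image processing require the proximity operator of a sum of simple convex terms,

$$u^*:=\operatorname{argmin}\Big\{\frac12\|u-x\|^2+\sum_{i=1}^n\varphi_i(B_iu):u\in\mathbb R^d\Big\}.\tag{1}$$

The leading example is the Rudin–Osher–Fatemi (ROF) model [16]. Micchelli, Shen and Xu [14] solved (1) by a fixed point iteration built from the proximity operators of the $\varphi_i$. To make it faster they proposed a Gauss–Seidel variation, which they tested but did not analyze. Such a sweep works in place and keeps no earlier iterate. We ask how fast it can be made by choosing its step parameter.

For linear systems this question leads to the theory of successive over-relaxation (SOR). Young [19] showed that for consistently ordered matrices a suitable parameter reduces the number of sweeps to the order of its square root. Kahan [10] obtained a comparable gain for matrices with nonpositive off-diagonal entries. Relaxed projections onto two subspaces behave similarly [7]. These results rest on eigenvalues. For projected SOR [5] they apply only after the active constraints have settled.

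The global results known to us do not show this gain. They give linear convergence under error bounds [8, 13], the rate $O(1/K)$ for cyclic block methods [3, 9], and recently the sharp contraction factor of one block Gauss–Seidel sweep [20]. The rate $O(1/K^2)$ has been reached by adding momentum [2, 4, 12].

We give a necessary and sufficient condition for relaxation alone to accelerate the sweep for all convex $\varphi_i$. It is the finiteness of an index $\beta$ that depends only on the matrices $B_i$ and their order. A finite index yields the rate $O(\beta/K^2)$ for bounded iterates (Theorem 3.1) and the square root speedup under quadratic growth (Theorem 3.2). No smoothness or nondegeneracy is needed. An infinite index rules out any worst-case rate $o(1/K)$ (Theorem 4.2). When the stacked matrix has full row rank and each pixel meets a bounded number of blocks, the index determines the worst-case linear rate over multichannel problems up to a constant factor, for every relaxation parameter (Theorem 4.3).

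Numerical ranges are a familiar tool for linear iterations [6]. Here a theorem of Ando [1] converts a bound on the numerical range into a quadratic inequality that remains useful for the nonlinear iteration.

Section 2 introduces the algorithm and the index. Section 3 proves the convergence rates, and Section 4 the lower bounds. Section 5 treats total variation (TV) denoising, and Section 6 contains concluding remarks.

## 2 The Gauss–Seidel Algorithm and Its Relaxation Index

In this section we derive the inequalities on which the analysis rests. All vector norms are Euclidean, and matrix norms are spectral.

Let each $\varphi_i$ be a closed proper convex function on $\mathbb R^{m_i}$. We assume that

$$B_iB_i^t=I,\qquad i=1,\dots,n.\tag{2}$$

This is a normalization. Any term $\psi(Cu)$ equals $\varphi_i(B_iu)$, where the rows of $B_i$ are an orthonormal basis of the row space of $C$ and $\varphi_i:=\psi\circ CB_i^t$. The algorithm uses the proximity operators of the normalized terms.

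Stack the $B_i$ into an $m\times d$ matrix $B$, put $\varphi(y):=\sum_i\varphi_i(y_i)$, and let $\varphi^*$ be the conjugate of $\varphi$. The dual objective is

$$F(v):=\frac12\|x-B^tv\|^2+\varphi^*(v).$$

We assume that $F$ has a minimizer $v^*$. Its optimality condition is $B(x-B^tv^*)\in\partial\varphi^*(v^*)$, which gives $u^*=x-B^tv^*$. If $\varphi$ is Lipschitz with constant $\ell$, the domain of $F$ lies in the ball of radius $\ell$ and a minimizer exists.

---

**Gauss–Seidel Proximity Algorithm with Relaxation**

**Given:** $x$, $v^0$, and parameters $\omega_k\in(0,2)$

**Initialization:** $v=v^0$, $u=x-B^tv^0$

**For** $k=1,2,\dots$

&emsp;**For** $i=1$ to $n$

$$p\leftarrow\omega_k\big(I-\operatorname{prox}_{\varphi_i/\omega_k}\big)(v_i/\omega_k+B_iu),\qquad u\leftarrow u-B_i^t(p-v_i),\qquad v_i\leftarrow p$$

&emsp;**End**

&emsp;Denote the current vectors by $v^k$ and $u^k$

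**End**

---

Each step applies one block of the fixed point operator of [14], with step $\omega_k$ and a rescaled dual variable. By Moreau's identity, $p=\operatorname{prox}_{\omega_k\varphi_i^*}(v_i+\omega_kB_iu)$.

Let $L$ be the strictly block lower triangular part of $BB^t$, and set

$$T:=\frac12I+L,\qquad\eta_k:=\frac1{\omega_k}-\frac12>0.$$

Then $T+T^t=BB^t$. When block $i$ is visited, $B_iu$ is the $i$th block of $Bx-Lv^k-v^{k-1}-L^tv^{k-1}$. A sweep is therefore equivalent to

$$Bx\in\eta_k(v^k-v^{k-1})+Tv^k+T^tv^{k-1}+\partial\varphi^*(v^k).\tag{3}$$

We use the notation

$$e^k:=v^k-v^*,\quad E_k:=F(v^k)-F(v^*),\quad h_k:=\|e^k\|^2,\quad\delta_k:=\|v^k-v^{k-1}\|^2.$$

**Lemma 2.1** *For $k\ge0$ we have $E_k\ge\langle Te^k,e^k\rangle=\frac12\|u^k-u^*\|^2$. For $k\ge1$,*

$$E_k+\eta_k\delta_k\le E_{k-1},\tag{4}$$

$$E_k\le\frac{\eta_k}2(h_{k-1}-h_k-\delta_k)-\langle Te^k,e^{k-1}\rangle.\tag{5}$$

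Proof: Put $G(v):=\varphi^*(v)-\varphi^*(v^*)-\langle Bu^*,v-v^*\rangle$. Then $G\ge0$, $G(v^*)=0$, and $E_k=\langle Te^k,e^k\rangle+G(v^k)$. This gives the first assertion. By (3),

$$y:=-\eta_k(e^k-e^{k-1})-Te^k-T^te^{k-1}\in\partial G(v^k).$$

We also have

$$\langle Te^k+T^te^{k-1},e^k-e^{k-1}\rangle=\langle Te^k,e^k\rangle-\langle Te^{k-1},e^{k-1}\rangle.\tag{6}$$

Hence the inequality $G(v^k)\le G(v^{k-1})+\langle y,e^k-e^{k-1}\rangle$ is (4). The inequality $G(v^k)\le\langle y,e^k\rangle$ is (5). $\square$

Inequality (4) is the classical descent property of SOR [5, 15]. The index is designed to control the last term of (5). Recall that the numerical range of $T$ is

$$W(T):=\{\langle Tw,w\rangle:w\in\mathbb C^m,\ \|w\|=1\}.$$

It is symmetric about the real axis, lies in the closed right half-plane, and contains $\frac12$.

**Definition 2.2** *The relaxation index $\beta$ is the least $b>0$ such that $|\tau-b/2|\le b/2$ for all $\tau\in W(T)$. Equivalently, it is the least $b$ such that $|\tau|^2\le b\operatorname{Re}\tau$ on $W(T)$. If there is no such $b$, we set $\beta=\infty$.*

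**Lemma 2.3** *If $\beta\le b<\infty$, then there is a quadratic form $Q$ on $\mathbb R^m$ such that, for all $p,q\in\mathbb R^m$ and $\theta>0$,*

$$-\langle Tp,q\rangle\le\frac b4\|p-q\|^2+Q(p)-Q(q),\tag{7}$$

$$|Q(p)|\le\theta\langle Tp,p\rangle+\frac b{16\theta}\|p\|^2.\tag{8}$$

Proof: Ando's theorem [1] states that $W(X)$ lies in the closed unit disc if and only if there is a Hermitian matrix $Z$ for which

$$\begin{bmatrix}I+Z&X^*\\X&I-Z\end{bmatrix}$$

is positive semidefinite. We apply it to $X:=\frac2bT-I$. Since $X$ is real, we may replace $Z$ by its real part. Testing the block matrix on $(p,q)$ gives (7) with $Q(p):=\frac b4\langle Zp,p\rangle$.

Now apply (7) to the pair $(1+s)p$, $(1-s)p$. Since $\langle Tp,p\rangle\ge0$, we obtain

$$-4sQ(p)\le\langle Tp,p\rangle+bs^2\|p\|^2.$$

The choices $s=\pm1/(4\theta)$ give (8). $\square$

## 3 Accelerated Convergence

In this section we show that a finite index gives acceleration. The form $Q$ is used only in the proofs. An upper bound for $\beta$ suffices for choosing the parameters.

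### 3.1 Increasing Relaxation

By (4), $\eta_k$ acts as a friction coefficient. We let it decay like $1/k$, as in the differential equation model of Nesterov's method [17].

**Theorem 3.1** *If $\beta\le b<\infty$ and*

$$\omega_k=\frac{2k}{k+2b},$$

*then for every $K\ge2$,*

$$\frac12\|u^K-u^*\|^2\le F(v^K)-F(v^*)\le\frac{6bR^2}{K^2},\qquad R:=\max_{1\le k\le K}\|v^k-v^*\|.$$

*In particular, if $\varphi$ is Lipschitz with constant $\ell$, then $\|u^K-u^*\|\le7\sqrt b\,\ell/K$.*

Proof: Here $\eta_k=b/k$. Write $Q_k:=Q(e^k)$ and $a_k:=k(k-1)(k-2)/4$. Multiply (5) by $k(k-1)$, and apply (7) with $p=ke^k$ and $q=(k-1)e^{k-1}$. Since

$$\|p-q\|^2=k(k-1)\delta_k+kh_k-(k-1)h_{k-1},$$

we obtain for $k\ge1$ that

$$\begin{aligned}k(k-1)E_k\le{}&a_k\eta_k\delta_k+\frac b2(k-1)(h_{k-1}-h_k)\\&+\frac b4\big(kh_k-(k-1)h_{k-1}\big)+k^2Q_k-(k-1)^2Q_{k-1}.\end{aligned}$$

The first term on the right vanishes for $k\le2$. For $k\ge3$ it is at most $a_k(E_{k-1}-E_k)$, by (4).

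Sum over $k=1,\dots,K$ and move all the $E_k$ to the left. For $k<K$ the coefficient of $E_k$ is

$$k(k-1)+a_k-a_{k+1}=k(k-1)/4\ge0.$$

The coefficient of $E_K$ is $K(K-1)(K+2)/4\ge K^3/4$. Therefore

$$\frac{K^3}4E_K\le\frac b2\sum_{k=1}^Kh_k-\frac b4Kh_K+K^2Q_K.$$

By (8) with $\theta=K/8$ and Lemma 2.1, $K^2Q_K\le K^3E_K/8+bKh_K/2$. It follows that $K^3E_K/8\le3bKR^2/4$, as claimed. For Lipschitz $\varphi$ we have $R\le2\ell$. $\square$

By (4), $R$ is at most the level set radius

$$R_0:=\sup\{\|v-v^*\|:F(v)\le F(v^0)\},$$

a quantity of the kind used in the $O(1/K)$ bounds of [3, 9].

### 3.2 Constant Relaxation

We say that $F$ has quadratic growth with constant $\gamma>0$ if

$$F(v)-\min F\ge\frac\gamma2\operatorname{dist}(v,\operatorname{argmin}F)^2\quad\text{whenever }F(v)\le F(v^0).$$

**Theorem 3.2** *If $\beta\le b<\infty$, $F(v^0)<\infty$ and $\eta_k=\eta$ for all $k$, then*

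$$KE_K\le\eta\|v^0-v^*\|^2+\frac{3b}{8\eta}E_0.\tag{9}$$

*If $F$ also has quadratic growth with constant $\gamma$, then the dual error is at least halved every $\lceil4\eta/\gamma+b/\eta\rceil$ sweeps. For $\omega=2/(1+\sqrt{b\gamma})$ this number is $\lceil4\sqrt{b/\gamma}\rceil$.*

Proof: Apply (7) to $e^k,e^{k-1}$ in (5), and sum over $k$. Using (4), we obtain

$$KE_K\le\sum_{k=1}^KE_k\le\frac\eta2(h_0-h_K)+\frac b{4\eta}(E_0-E_K)+Q(e^K)-Q(e^0).$$

By (8) with $\theta=b/(8\eta)$, we have $|Q(e^k)|\le bE_k/(8\eta)+\eta h_k/2$. This proves (9).

Under quadratic growth, choose $v^*$ nearest to $v^0$, so that $h_0\le2E_0/\gamma$. Then (9) gives $E_K\le E_0/2$ once $K\ge4\eta/\gamma+b/\eta$. The algorithm has no memory, so the argument can be repeated from any iterate. The stated value of $\omega$ corresponds to $\eta=\sqrt{b\gamma}/2$. $\square$

### 3.3 Matrices of Index at Most One

We say that block $i$ *meets* pixel $a$ if column $a$ of $B_i$ is nonzero.

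**Proposition 3.3** *We have $\beta\le1$ in each of the following cases.*

1. *Every pixel meets at most two blocks, and the order is arbitrary. This includes every problem with $n=2$.*
2. *The order is consistent: there are integers $l_i$ such that $l_i=l_j+1$ whenever $i>j$ and $B_iB_j^t\ne0$.*
3. *The entries of $L$ are nonpositive.*

Proof: We must show that $|\langle Lw,w\rangle|\le\frac12$ for unit vectors $w\in\mathbb C^m$.

In the first case put $y_i:=B_i^tw_i$, so that $\sum_i\|y_i\|^2=1$ by (2). Each pixel $a$ contributes at most one product to $\langle Lw,w\rangle=\sum_{i>j}\langle y_j,y_i\rangle$. That product has modulus at most $\frac12\sum_i|(y_i)_a|^2$, and we sum over $a$.

For the other cases, note that $\operatorname{Re}\tau\ge-\frac12$ on $W(L)$. In the second case, multiplying each $w_i$ by $e^{\mathrm i\theta l_i}$ shows that $W(L)$ is invariant under rotations. In the third, $|\langle Lw,w\rangle|\le-\langle L|w|,|w|\rangle\le\frac12$. $\square$

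In all these cases Theorem 3.1 applies with $\omega_k=2k/(k+2)$, which requires no information about the data.

## 4 Lower Bounds

In this section we show that the dependence on the index is necessary.

### 4.1 Slowly Decaying Solutions

Let $-\nu(\alpha)$ be the least eigenvalue of the Hermitian matrix $e^{\mathrm i\alpha}T+e^{-\mathrm i\alpha}T^t$. Thus

$$\nu(\alpha)=\max\{2\sin\alpha\operatorname{Im}\tau-2\cos\alpha\operatorname{Re}\tau:\tau\in W(T)\}.\tag{10}$$

Writing the disc of Definition 2.2 as an intersection of half-planes gives

$$\beta=\sup_{0<\alpha\le\pi}\frac{\nu(\alpha)}{1-\cos\alpha}.\tag{11}$$

For $\varepsilon>0$ put $T_\varepsilon:=T+\frac\varepsilon2I$ and $\|p\|_\varepsilon^2:=\|B^tp\|^2+\varepsilon\|p\|^2$.

**Lemma 4.1** *Let $0<\alpha<\pi/2$ and $\varepsilon:=\nu(\alpha)/\cos\alpha>0$. If the positive numbers $\theta_1,\dots,\theta_K$ satisfy*

$$32\sin^2\alpha\sum_{k=1}^K\min\{\theta_k,\|T_\varepsilon\|\}\le\varepsilon,\tag{12}$$

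*then the recursion*

$$\theta_k(p^k-p^{k-1})+T_\varepsilon p^k+T_\varepsilon^tp^{k-1}=0\tag{13}$$

*has a real solution with $\|p^K\|_\varepsilon\ge\frac34\|p^0\|_\varepsilon>0$.*

Proof: Put $z:=e^{2\mathrm i\alpha}$. By the choice of $\varepsilon$, there is a unit vector $w\in\mathbb C^m$ with $zT_\varepsilon w+T_\varepsilon^tw=0$. Let $p^k$ be the complex solution of (13) with $p^0=w$.

Define a comparison sequence by $f^0:=w$ and

$$f^k:=\begin{cases}zf^{k-1},&\theta_k\le\|T_\varepsilon\|,\\f^{k-1},&\text{otherwise.}\end{cases}$$

Let $r^k$ be its residual in (13). In the first case $\|r^k\|=2\theta_k\sin\alpha$. In the second, $\|r^k\|=\|(1-z)T_\varepsilon w\|\le2\|T_\varepsilon\|\sin\alpha$.

The difference $d^k:=f^k-p^k$ has the same residual. Take the real part of its inner product with $d^k-d^{k-1}$. As in (6),

$$\frac12\|d^k\|_\varepsilon^2-\frac12\|d^{k-1}\|_\varepsilon^2=\operatorname{Re}\langle r^k,d^k-d^{k-1}\rangle-\theta_k\|d^k-d^{k-1}\|^2\le\frac{\|r^k\|^2}{4\theta_k}.$$

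Since $d^0=0$, it follows that

$$\|d^K\|_\varepsilon^2\le2\sin^2\alpha\sum_{k=1}^K\min\{\theta_k,\|T_\varepsilon\|\}\le\frac\varepsilon{16}\le\frac1{16}\|w\|_\varepsilon^2.$$

As $\|f^K\|_\varepsilon=\|w\|_\varepsilon$, we get $\|p^K\|_\varepsilon\ge\frac34\|w\|_\varepsilon$. The real and imaginary parts of $p^k$ solve (13), and their squared norms add. One of them is the required solution. $\square$

### 4.2 Characterization of Acceleration

Let

$$\Pi:=(I-2B_n^tB_n)\cdots(I-2B_1^tB_1)$$

be the ordered product of the reflections associated with the blocks.

**Theorem 4.2** *For blocks satisfying (2) and swept in a fixed order, the following are equivalent.*

1. *There are parameters $\omega_k\in(0,2)$ and positive numbers $c_K=o(1/K)$ such that $E_K\le c_KR_0^2$ for all $K\ge2$ and all $\varphi_i$, $x$, $v^0$.*
2. *$\beta<\infty$.*
3. *$\langle Tp,q\rangle=0$ for all $p,q\in\ker B^t$.*
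4. *$\dim\ker(I-\Pi)=d+m-2\operatorname{rank}B$.*

*If they hold, one may take $c_K=6\beta/K^2$. If they fail, $W(T)$ contains a point $\mathrm is$ with $s>0$. For every $K$ and every $\omega_1,\dots,\omega_K\in(0,2)$ there is then a problem with quadratic $\varphi_i$ and $0<R_0<\infty$ such that*

$$E_K\ge\frac{s^2R_0^2}{64\|T\|K}.\tag{14}$$

Proof: Theorem 3.1 shows that statement 2 implies statement 1.

Assume statement 3. Write a unit vector $w\in\mathbb C^m$ as $w'+w''$, where $B^tw'=0$ and $w''$ is orthogonal to $\ker B^t$. Then

$$|\langle Tw,w\rangle|=|\langle Tw'',w\rangle+\langle Tw',w''\rangle|\le2\|T\|\|w''\|.$$

Moreover, $\operatorname{Re}\langle Tw,w\rangle\ge\frac\sigma2\|w''\|^2$, where $\sigma$ is the least positive eigenvalue of $BB^t$. Hence $\beta\le8\|T\|^2/\sigma$, which is statement 2.

Suppose that statement 3 fails for $p,q$. The form $\langle T\cdot,\cdot\rangle$ is skew on $\ker B^t$, so the vector $p+\mathrm iq$ yields a nonzero imaginary point of $W(T)$. By symmetry we may write this point as $\mathrm is$ with $0<s\le\|T\|$. Choose $\alpha\in(0,\pi/2)$ with

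$$\tan\alpha=\frac s{32\|T\|K}.$$

By (10), the number $\varepsilon=\nu(\alpha)/\cos\alpha$ lies between $2s\tan\alpha$ and $2\|T\|\tan\alpha$. Thus $\|T_\varepsilon\|\le2\|T\|$, and (12) holds for all positive $\theta_k$.

Take $x=0$ and $\varphi_i=\|\cdot\|^2/(2\varepsilon)$. Then $F=\frac12\|\cdot\|_\varepsilon^2$, and (3) becomes (13) with $\theta_k=\eta_k+\varepsilon/2$. Lemma 4.1 provides an initial vector with $E_K\ge\frac9{16}E_0>0$. Since $E_0\ge\varepsilon R_0^2/2$, we obtain (14). Statement 1 therefore fails, and the first three statements are equivalent.

Finally, formula (3) with $\omega_k=2$ and $\varphi^*=0$ shows that $\Pi=I-B^tT^{-1}B$. A vector $p\in\ker B^t$ satisfies $\langle Tp,q\rangle=0$ for all $q\in\ker B^t$ exactly when $Tp$ is in the range of $B$. These vectors form the space $T^{-1}B\ker(I-\Pi)$. Because $\ker B\subseteq\ker(I-\Pi)$, its dimension is

$$\dim\ker(I-\Pi)-(d-\operatorname{rank}B).$$

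Statement 3 says that this dimension equals $m-\operatorname{rank}B$, which is statement 4. $\square$

### 4.3 Sharpness of the Linear Rate

We now allow images with $c$ channels, so that $u\in\mathbb R^{d\times c}$ and $\varphi_i$ is defined on $\mathbb R^{m_i\times c}$. This replaces $T$ by $T\otimes I_c$ and leaves $\beta$ unchanged.

For a constant parameter $\omega$, let $\mathcal N(\omega)$ be the least $K$ such that $E_K\le E_0/2$ for all $c$, $\varphi_i$, $x$, and $v^0$ with $F(v^0)<\infty$.

**Theorem 4.3** *If $BB^t$ has least eigenvalue $\sigma>0$, $\omega\in(0,2)$ and $\eta=1/\omega-1/2$, then*

$$\max\Big\{\frac\eta{8\sigma},\ \frac\beta{512\|T\|\eta}\Big\}\le\mathcal N(\omega)\le\Big\lceil\frac{4\eta}\sigma+\frac\beta\eta\Big\rceil.$$

*Consequently,*

$$\frac1{64}\sqrt{\frac\beta{\sigma\|T\|}}\le\min_\omega\mathcal N(\omega)\le\Big\lceil4\sqrt{\frac\beta\sigma}\Big\rceil.$$

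Proof: The index is finite by Theorem 4.2, and the upper bound is Theorem 3.2 with $\gamma=\sigma$.

For the lower bounds we use $x=0$ and seminorms $\varphi_i$ multiplied by a large number $\rho$. Their conjugates are indicators of balls in subspaces. By (4), the iterates of the corresponding problem on these subspaces are bounded. We take $\rho$ so large that they never reach the boundaries of the balls.

First let $\varphi_i=\rho\|\cdot\|$, and let $v^0$ be a unit eigenvector of $BB^t$ for $\sigma$. By (4) and the Cauchy–Schwarz inequality, $\|v^K-v^0\|^2\le K\sigma/(2\eta)$. If $K\le\eta/(8\sigma)$, then $\|v^K\|\ge\frac34$ and $E_K\ge\frac9{16}E_0$. This proves the first lower bound.

For the second, use (11) to choose $\alpha$ with $\nu(\alpha)\ge\frac\beta2(1-\cos\alpha)$. Note that $\nu(\alpha)\le2\|T\|$ and $\|T\|\ge\frac12$.

Suppose that $\alpha\ge\pi/2$, so that $\beta\le4\|T\|$. Take $\varphi_1=\rho\|\cdot\|$ and $\varphi_i=0$ for $i>1$. Then

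$$E_K=(1-\omega)^{2K}E_0\ge(1-8\eta K)E_0.$$

Hence $\mathcal N(\omega)\ge1/(16\eta)$, which suffices.

Suppose that $\alpha<\pi/2$, and let $\varepsilon=\nu(\alpha)/\cos\alpha$. Take $c=n$ and unit vectors $\zeta_i\in\mathbb R^n$ with $\langle\zeta_i,\zeta_j\rangle=1/(1+\varepsilon)$ for $i\ne j$. Put $\varphi_i(Y):=\rho\|Y\zeta_i\|$. The dual blocks then have the form $v_i=p_i\zeta_i^t$.

In the variables $p_i$, the matrix $L$ is replaced by $L/(1+\varepsilon)$, and hence $T$ by $T_\varepsilon/(1+\varepsilon)$. Thus $F=\|p\|_\varepsilon^2/(2+2\varepsilon)$, and the sweep is (13) with $\theta_k=(1+\varepsilon)\eta$. Moreover,

$$\frac\varepsilon{1+\varepsilon}=\frac{\nu(\alpha)}{\nu(\alpha)+\cos\alpha}\ge\frac{\nu(\alpha)}{4\|T\|}\ge\frac{\beta\sin^2\alpha}{16\|T\|}.$$

Condition (12) therefore holds for $K\le\beta/(512\|T\|\eta)$. Lemma 4.1 gives $E_K\ge\frac9{16}E_0>0$.

The last assertion follows by taking the geometric mean of the two lower bounds. $\square$

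If every pixel meets at most $r$ blocks, expanding $\langle Tp,q\rangle$ pixel by pixel gives $\|T\|\le r$. The two sides in Theorem 4.3 then agree up to a factor depending only on $r$.

## 5 Gauss–Seidel Algorithms for TV Denoising

In this section we compare three ways of dividing the total variation into blocks. The regularization parameter is $\mu>0$.

### 5.1 Sweeps over Edges

Consider a connected graph without loops, with $d\ge2$ vertices and $m$ edges. The anisotropic penalty is $\mu\sum|u_a-u_{a'}|$, summed over the edges $\{a,a'\}$. Let each edge be a block, with $B_iu=(u_a-u_{a'})/\sqrt2$.

The sweep gives a cyclic order to the edges at every vertex. These cyclic orders determine a cellular embedding of the graph in a closed oriented surface [11]. We call its genus the *genus of the sweep*.

**Theorem 5.1** *An edge sweep has finite index if and only if its genus is zero.*

Proof: The reflection $I-2B_i^tB_i$ exchanges the values at the ends of edge $i$. Thus $\Pi$ is a permutation matrix, and $f:=\dim\ker(I-\Pi)$ is its number of cycles. Since $\operatorname{rank}B=d-1$, statement 4 of Theorem 4.2 reads $d-m+f=2$.

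We now use the classical correspondence between products of transpositions and embedded graphs. Follow one value through repeated sweeps of exchanges. After arriving at a vertex along an edge, it leaves along the next edge in the cyclic order there. This is the rule for tracing a face. In each sweep, every edge is crossed in each direction by exactly one value. The cycles of $\Pi$ therefore correspond bijectively to the faces. By Euler's formula, $d-m+f=2$ means that the genus is zero. $\square$

Every order on a tree has finite index. No order on a nonplanar graph does, and this includes voxel grids with side at least three. On a two-dimensional grid, take the pixel order of [14] and update the two edges of each pixel one after the other. Every vertex then sees its edges in the order north, west, south, east, so the genus is zero. Theorem 5.1 does not, however, bound the index uniformly in the image size.

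### 5.2 Sweeps over Pixels

The algorithms of [14] update the two edges of a pixel simultaneously. For an $N\times N$ image, let $G_iu\in\mathbb R^2$ consist of the two backward differences at pixel $i$, with missing differences set to zero. Let $C$ be the square $[-\mu,\mu]^2$ in the anisotropic model and the disc of radius $\mu$ in the isotropic model. In our scaling, the algorithms start from $v=0$ and perform the steps

$$v_i\leftarrow\kappa v_i+(1-\kappa)P_C(v_i+\lambda G_iu),\qquad u=x-\sum_iG_i^tv_i,\tag{15}$$

where $P_C$ is the projection onto $C$. These blocks do not satisfy (2), so we treat them directly. The range $\lambda\le2/3$ below guarantees descent, and it contains the value near $1/4$ used in [14].

**Proposition 5.2** *If $K\ge1$ and $N$ is a multiple of $M:=\lceil99\sqrt K\rceil$, then there is an $N\times N$ image for which $K$ sweeps of (15) give*

$$\frac1N\|u^K-u^*\|\ge\frac\mu{150\sqrt K}.$$

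*This holds in both models, for all orders and all parameters $\lambda\in(0,2/3]$ and $\kappa\in[0,1)$, even if they change between sweeps.*

Proof: Put $\xi:=2\pi/M$, $h:=2\mu/M$ and $x_{ab}:=h\sin(\xi(a-b))$. Then $\|x\|^2=h^2N^2/2$. Each column has sum zero and partial sums of modulus at most $hM/2=\mu$. Hence $x=\sum_iG_i^tw_i$ with $w_i\in C$, and so $u^*=0$.

Let $\Delta=(\Delta_1,\Delta_2)$ be the change in one step. Components belonging to missing differences remain zero. The projection inequality gives $\langle G_iu,\Delta\rangle\ge\frac32\|\Delta\|^2$. The step therefore decreases $\|u\|^2$ by at least

$$3\|\Delta\|^2-\|G_i^t\Delta\|^2=(\Delta_1-\Delta_2)^2.$$

After $K$ sweeps, the Cauchy–Schwarz inequality gives $\sum_i(v_{i,1}-v_{i,2})^2\le K\|x\|^2$.

The backward differences $g_1,g_2$ of the sine wave satisfy $|g_1|\le h\xi$ and $|g_1+g_2|\le h\xi^2$. Also,

$$\langle v_i,G_ix\rangle=(v_{i,1}-v_{i,2})g_1+v_{i,2}(g_1+g_2).$$

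Summing over the pixels yields

$$\langle x-u^K,x\rangle\le\sqrt K\|x\|h\xi N+\mu h\xi^2N^2=(\sqrt{2K}+2\pi)\xi\|x\|^2\le\frac12\|x\|^2.$$

Thus $\|u^K\|\ge\|x\|/2=\mu N/(\sqrt2M)$. Since $M\le100\sqrt K$, the result follows. $\square$

### 5.3 Sweeps over Squares

Proposition 3.3 suggests blocks that cover each pixel only twice. We use the decomposition that Chambolle and Pock [4] combined with momentum. Take the squares

$$\{a,a+1\}\times\{b,b+1\},\qquad a\equiv b\pmod2,$$

intersect them with the image grid, and discard those with fewer than two pixels. Each pixel lies in at most two squares, and each edge lies in exactly one.

Let the rows of $B_i$ be an orthonormal basis of the functions of mean zero on square $i$. For a full square, one may take the three Haar detail filters. We consider two penalties.

- **Anisotropic.** Let $\varphi_i(B_iu)$ be $\mu$ times the sum of the absolute differences along the edges of square $i$. Then (1) is exactly the anisotropic ROF model. Each step solves a problem on at most four pixels.
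- **Four-pixel isotropic.** Let $\varphi_i=2\mu\|\cdot\|$. For an affine image and a full square, $\|B_iu\|$ is the length of the gradient, and the factor $2$ accounts for there being one square per two pixels. This local quantity is familiar from coupled Haar shrinkage [18]. Each step projects $v_i+\omega_kB_iu$ onto the ball of radius $2\mu$.

**Corollary 5.3** *If the squares are swept in any fixed order with $\omega_k=2k/(k+2)$, then for either penalty, every $N\times N$ image and every $K\ge2$,*

$$\frac1N\|u^K-u^*\|\le\frac{20\mu}K.$$

Proof: Proposition 3.3 gives $\beta\le1$. The difference matrix of a four-cycle has norm $2$. Hence the anisotropic $\varphi_i$ has Lipschitz constant at most $4\mu$ on a full square, and $\sqrt2\mu$ on a single edge. The isotropic $\varphi_i$ has constant $2\mu$.

In every case the squared constant is at most $4\mu^2$ times the number of edges in the block. There are fewer than $2N^2$ edges, so $\ell^2\le8\mu^2N^2$. The result follows from Theorem 3.1. $\square$

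## 6 Concluding Remarks

For a fixed order of normalized blocks, over-relaxation accelerates the Gauss–Seidel proximity algorithm for all convex terms exactly when the relaxation index is finite. The algorithm then reaches the order of convergence of momentum methods, while working in place and never increasing the dual objective. The index depends only on the matrix and the order, so it can guide the choice of blocks before any data are seen.

Several questions remain. The lower bound in Theorem 4.3 uses multichannel problems and loses a factor $\|T\|$, and we do not know whether either restriction is needed. Theorem 4.2 does not cover orders that change between sweeps. Finally, Corollary 5.3 does not cover the isotropic discretization of [14]. Grouping its terms by image columns gives $\beta\le1$, but we know no closed form for the resulting block steps.
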